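# The Price of Damping in the Nonmonotone Barzilai–Borwein Algorithm for $\ell_1$-Regularized Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The algorithm NBBL1 of Xiao, Wu and Qi replaces the $\ell_1$-norm by a difference quotient with parameter $h\in(0,1]$, which in effect multiplies the Barzilai–Borwein stepsize by $h$. We determine how $h$ affects the worst-case asymptotic rate. Near a nondegenerate minimizer with condition number $\kappa$, the number of iterations per digit has the exact order
$$h^{-1}+\min\{h^2\kappa^3,\ \kappa h^{-2/3}\},$$
with constants independent of the dimension. This cost is not monotone in $h$. It has order $\kappa$ at $h=1$ and at $h=1/\kappa$, but order $\kappa^{3/2}$ at $h=\kappa^{-3/4}$. If degenerate minimizers are admitted, the exact order is $1/h$ for $h\le1/\kappa$ and $\kappa/h$ for $h\ge C_*/\kappa$, where $C_*$ is an absolute constant. Hence a bounded change of $h$ can raise the cost from $\kappa$ to $\kappa^2$. The lower bounds are attained on $\ell_1$-regularized least squares problems in two and six variables, by runs that never backtrack.

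## 1. Introduction

We consider the problem
$$\min_{x\in\mathbb R^n}F(x)=f(x)+\mu\|x\|_1,\tag{1.1}$$
where $\mu>0$ and $f$ is smooth but need not be convex. The main example is the least squares loss $f(x)=\frac12\|Ax-b\|^2$. Throughout, $\|\cdot\|$ is the Euclidean norm.

### 1.1. Problem formulation

Xiao, Wu and Qi [17] obtain a search direction for (1.1) by minimizing over $d$ the model
$$\nabla f(x_k)^\top d+\frac{\lambda_k}2\|d\|^2+\mu\,\frac{\|x_k+hd\|_1-\|x_k\|_1}{h},\tag{1.2}$$
where $\lambda_k$ is a Barzilai–Borwein (BB) coefficient [1]. They then apply the nonmonotone line search of [5], starting from the stepsize $h$. The parameter $h$ is the distinctive feature of their algorithm NBBL1. Their experiments are sensitive to it and favor $h\in[0.7,0.8]$, but their convergence theorem does not distinguish between its values.

The first trial point is a proximal gradient step of length $h/\lambda_k$. This suggests that the cost is $1/h$ times that of the undamped method. However, short steps remove the high-curvature components of the gradient, and this lengthens later BB steps. We therefore ask: *what is the true cost of $h$?*

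### 1.2. Existing results

The first group of results concerns the undamped BB method for smooth problems. On strictly convex quadratics, Raydan [13] proved convergence and Dai and Liao [4] proved R-linear convergence. Li and Sun [10] obtained the factor $1-1/\kappa$. Yang and Yuan [18, 19] showed that the sharp asymptotic factor is $(\kappa-1)/(\kappa+1)$, and [18] extends this to nonlinear problems. Li, Jiang and Hong [9] excluded superlinear convergence on an open set of quadratics.

The second group concerns relaxed stepsizes. Relaxations of the Cauchy step are studied in [2, 14, 15]. Damped BB steps appear in [11], together with a restriction on the growth of the stepsize that NBBL1 does not impose.

The third group concerns nonsmooth problems. For $h=1$, NBBL1 is close to SpaRSA [16] and to the method of Tseng and Yun [12]. R-linear convergence of such nonmonotone methods is proved in [6, 8]. Arguments of this kind use the shortest possible step, and for NBBL1 they give $O(\kappa/h)$ iterations per digit. Finite identification of zero coordinates by shrinkage is analyzed in [7]. Dai and Fletcher [3] showed that projected BB steps can cycle when there is no line search.

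To our knowledge, no sharp dependence on the damping factor was known, even for quadratics.

### 1.3. Contributions and organization

We prove matching upper and lower bounds for the worst-case asymptotic number of iterations per digit. Their orders are as follows.

| Range of $h$ | Nondegenerate minimizers | Degenerate minimizers admitted |
|---|---|---|
| $h\le\kappa^{-1}$ | $1/h$ | $1/h$ |
| $\kappa^{-1}\le h\le\kappa^{-3/4}$ | $h^2\kappa^3$ | $\kappa/h$, if $h\kappa\ge C_*$ |
| $\kappa^{-3/4}\le h\le1$ | $\kappa h^{-2/3}$ | $\kappa/h$ |

Thus nondegeneracy improves the bound $\kappa/h$ polynomially, and without it the bound is sharp for $h\kappa\ge C_*$. We also show that nondegenerate runs with full steps keep the exact factor $(\kappa-1)/(\kappa+1)$ for $h\ge0.7216$ and large $\kappa$.

Section 2 states the algorithm and its local properties. Section 3 proves the upper bounds. Section 4 treats mild damping and the Cauchy step. Section 5 constructs the worst-case examples, and Section 6 concludes.

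## 2. Algorithm

### 2.1. The iteration

Fix $h\in(0,1]$, $\rho\in(0,1)$, $\delta\in(0,\frac12)$, an integer $\tilde m\ge0$, and safeguards $0<\lambda_{\min}\le\lambda_{\max}$. We write NBBL1 in terms of $u_k=hd_k$, where $d_k$ minimizes (1.2). We use the first BB coefficient throughout.

**Algorithm 1 (NBBL1 [17]).** Choose $x_0$ and $\lambda_0$. For $k=0,1,\dots$:

**Step 1.** Set $\gamma_k=h/\lambda_k$ and
$$p_k=\arg\min_p\Big\{\nabla f(x_k)^\top(p-x_k)+\frac{\|p-x_k\|^2}{2\gamma_k}+\mu\|p\|_1\Big\}.\tag{2.1}$$
Set $u_k=p_k-x_k$, and stop if $u_k=0$.

**Step 2.** Set $D_k=-\nabla f(x_k)^\top u_k+\mu\|x_k\|_1-\mu\|p_k\|_1$. With a memory length $0\le m(k)\le\min\{k,\tilde m\}$, let $\theta_k$ be the largest $\theta\in\{1,\rho,\rho^2,\dots\}$ such that
$$F(x_k+\theta u_k)\le\max_{0\le j\le m(k)}F(x_{k-j})-\delta\theta D_k.\tag{2.2}$$

**Step 3.** Set $s_k=\theta_ku_k$ and $x_{k+1}=x_k+s_k$. Let $\lambda_{k+1}$ be the projection of $s_k^\top(\nabla f(x_{k+1})-\nabla f(x_k))/\|s_k\|^2$ onto $[\lambda_{\min},\lambda_{\max}]$.

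We call $t_k=\theta_k\gamma_k$ the effective stepsize.

### 2.2. Preliminary results

**Assumption 1.** The run is infinite and converges to a stationary point $x^*$, near which $f$ is $C^2$. For $E=\{i:|\nabla_if(x^*)|=\mu\}$, the matrix $H=\nabla^2_{EE}f(x^*)$ has its spectrum in $[a,L]\subset[\lambda_{\min},\lambda_{\max}]$, and $\lambda_0\in[a,L]$. We put $\kappa=L/a$ and assume $\kappa\ge2$.

The full Hessian may be singular, as in compressive sensing, or indefinite. The point $x^*$ is *nondegenerate* if $E$ equals its support. Put $e_k=x_k-x^*$, and define the *cost* $T\in[0,\infty]$ of the run by
$$\limsup_{k\to\infty}\|e_k\|^{1/k}=\exp(-1/T).$$

Let $\mathcal T(h,\kappa)$ be the supremum of $T$ over all dimensions, problems and runs satisfying Assumption 1. Let $\mathcal T_{\rm nd}(h,\kappa)$ be the supremum over those with nondegenerate $x^*$. We write $\asymp$ for equality up to positive constant factors, and $R(g)=g^\top Hg/\|g\|^2$.

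**Lemma 2.1.** *Under Assumption 1, the following hold as $k\to\infty$.*

(a) *Eventually $p_k$ vanishes outside $E$. Moreover, $\|u_k\|=O(\|e_k\|)$, and the entries of $e_k$ and $u_k$ outside $E$ are $O(\|u_k\|^2)$.*

(b) *$\lambda_{k+1}=R(u_{k,E})+o(1)$.*

(c) *Uniformly in $\theta\in(0,1]$,*
$$F(x_k+\theta u_k)\le F(x_k)-\theta D_k\big(1-\tfrac12(L+o(1))\theta\gamma_k\big).\tag{2.3}$$
*Consequently, $\min\{\gamma_k,\rho/L\}\le t_k\le\gamma_k$ for large $k$.*

*Proof.* The optimality condition for (2.1) is
$$-u_k/\gamma_k-\nabla f(x_k)\in\mu\,\partial\|p_k\|_1.\tag{2.4}$$
Hence coordinate $i$ contributes at least $(u_k^i)^2/\gamma_k$ to $D_k$. In particular, $D_k\ge\|u_k\|^2/\gamma_k$.

The numbers $\gamma_k$ lie in a compact subset of $(0,\infty)$. Since shrinkage is nonexpansive and $x^*$ is stationary, $\|u_k\|=O(\|e_k\|)$. For some $c_0>0$, all $i\notin E$ and all large $k$, we have $|\nabla_if(x_k)|\le\mu-c_0$ and $|x_k^i|\le c_0\gamma_k$. Thus $p_k^i=0$ for $i\notin E$, and $D_k\ge c_0\|x_{k,E^c}\|_1$.

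If $\theta_k=1$ for one such $k$, all later iterates vanish outside $E$. Otherwise the full step is rejected for all large $k$, so
$$-\delta D_k<F(p_k)-F(x_k)=-D_k+O(\|u_k\|^2).$$
In both cases $\|x_{k,E^c}\|=O(\|u_k\|^2)$, which proves (a).

Part (b) follows from (a) and the continuity of the Hessian. Taylor's formula, (a) and the convexity of the norm give
$$F(x_k+\theta u_k)\le F(x_k)-\theta D_k+\tfrac12(L+o(1))\theta^2\|u_k\|^2,$$
and (2.3) follows. Since $\delta<\frac12$, every trial step with $\theta\gamma_k\le1/L$ is eventually accepted. ∎

## 3. Convergence analysis

Multiplying $f$, $\mu$, $\lambda_0$ and the safeguards by a common factor does not change the iterates. In this section and the next we therefore take $L=1$ and $a=1/\kappa$.

The first lemma reduces a nondegenerate run to an exact quadratic iteration that is infinite in the past. Its last step uses the contraction of the lowest eigencomponent, an observation that goes back to Raydan [13].

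**Lemma 3.1.** *Let Assumption 1 hold with $x^*$ nondegenerate and $T>0$, and let $\nu>1/T$. Then there are nonzero vectors $(g_k)_{k\le0}$ and numbers $(t_k)_{k<0}$ such that, with $R_k=R(g_k)$,*
$$g_{k+1}=(I-t_kH)g_k,\qquad\min\{h/R_{k-1},\rho\}\le t_k\le h/R_{k-1},\tag{3.1}$$
$$\|g_0\|=1,\qquad\|g_{-m}\|\le e^{\nu m},\qquad\Sigma_m:=\sum_{k=-m}^{-1}t_k\le\kappa\nu m+O(1).\tag{3.2}$$
*If the run eventually takes only full steps, then $t_k=h/R_{k-1}$.*

*Proof.* Put $\hat g_k=\nabla_Ef(x_k)-\nabla_Ef(x^*)$, and denote the effective stepsizes of the run by $\hat t_k$. By nondegeneracy, $p_k$ eventually has the same signs as $x^*$, so $u_{k,E}=-\gamma_k\hat g_k$. By Lemma 2.1, the norms $\|\hat g_k\|$ and $\|e_k\|$ are comparable for large $k$, and
$$\hat g_{k+1}=(I-\hat t_kH)\hat g_k+o(\|\hat g_k\|),\qquad\lambda_{k+1}=R(\hat g_k)+o(1).$$

The sequence $e^{\nu k}\|\hat g_k\|$ is unbounded. Choose indices $k_j\to\infty$ at which it exceeds all its earlier values. Along a diagonal subsequence, $\hat g_{k_j+k}/\|\hat g_{k_j}\|\to g_k$ and $\hat t_{k_j+k}\to t_k$ for each $k\le0$. The limits satisfy the recursion in (3.1) and the first two relations in (3.2). No $g_k$ vanishes, because $g_0\ne0$. Hence the stepsize relations also pass to the limit.

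Let $\underline\lambda$ be the least eigenvalue of $H$ whose eigenprojection $\Pi$ satisfies $\Pi g_{-l}\ne0$ for some $l$. Then $R_k\ge\underline\lambda$ for all $k$, so $t_k\underline\lambda\le1$. For $m>l$,
$$0<\|\Pi g_{-l}\|=\|\Pi g_{-m}\|\prod_{k=-m}^{-l-1}(1-t_k\underline\lambda)\le e^{\nu m-a(\Sigma_m-\Sigma_l)}.$$
Taking logarithms gives the bound on $\Sigma_m$. ∎

The next lemma is the source of the exponents. A short step contracts the squared gradient norm by a fraction of order $h$, while steps of length $\tau$ can expand it only by a factor $1+O(h\tau^3)$.

**Lemma 3.2.** *For a sequence satisfying (3.1), put*
$$V_k=\max\{\|g_k\|^2,\tfrac14\|g_{k-1}\|^2\},\qquad\omega=\min\{h^{1/3},h^3\kappa^2\}.$$
*Let $\rho_0=\min\{\rho,\frac12\}$ and $C_0=5+1/(4\rho_0^3)$. Then*
$$\log V_{k+1}-\log V_k\le-\frac h4+C_0\,\omega\,(t_k+t_{k-1}).\tag{3.3}$$

*Proof.* Write $N_k=\|g_k\|^2$, $Q_k=g_k^\top Hg_k$ and $\tau=\max\{t_k,t_{k-1}\}$. Note that $\tau\le h\kappa$. Since $H^2\preceq H$,
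$$N_{k+1}\le N_k-t_k(2-t_k)Q_k.\tag{3.4}$$

Suppose first that $\tau<\rho_0$. Then $t_k=h/R_{k-1}$, and $I-t_{k-1}H$ has its spectrum in $[\frac12,1]$. Hence $N_{k-1}/4\le N_k\le N_{k-1}$ and $Q_k\ge Q_{k-1}/4$. It follows that $V_k=N_k$ and $t_kR_k\ge h/4$. By (3.4), $V_{k+1}\le(1-h/4)V_k$, which gives (3.3).

Suppose now that $\tau\ge\rho_0$. If $t_k\le2$, then $N_{k+1}\le N_k$. If $t_k>2$, then $\|I-t_{k-1}H\|\le\tau$, so $Q_k\le\tau^2Q_{k-1}$. Since $t_kQ_{k-1}\le hN_{k-1}$, we obtain
$$N_{k+1}\le N_k+t_k^2Q_k\le N_k+h\tau^3N_{k-1}.$$
In either case $V_{k+1}\le(1+4h\tau^3)V_k$.

The inequality $\log(1+s)\le\min\{3s^{1/3},s\}$ gives $\log(1+4h\tau^3)\le5\omega\tau$. Finally, $h\kappa\ge\tau\ge\rho_0$ implies $\omega\ge h\rho_0^2$, so $h/4\le\omega\tau/(4\rho_0^3)$. These two bounds give (3.3). ∎

**Theorem 3.3.** *Under Assumption 1, if $x^*$ is nondegenerate, then*
$$T\le\frac8h+8C_0\min\{h^2\kappa^3,\ \kappa h^{-2/3}\}.$$

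*Proof.* Assume $T>0$, take $\nu>1/T$, and sum (3.3) over $-m\le k\le-1$. Since $V_0\ge1$, (3.2) gives
$$\frac{hm}4\le\log V_{-m}+2C_0\omega\Sigma_{m+1}\le2\nu m(1+C_0\omega\kappa)+O(1).$$
Hence $1/\nu\le8(1+C_0\omega\kappa)/h$. Let $\nu\downarrow1/T$. ∎

We now drop nondegeneracy. Part (a) below is the standard argument (compare [6, 8]), with the dependence on $h$ made explicit.

**Theorem 3.4.** *Under Assumption 1:*

(a) *$T\le16(\tilde m+1)\kappa/(\delta\rho h)$.*

(b) *If $h\kappa\le1$, then $T\le2/h$.*

*Proof.* Let $k$ be large and put $\mathcal E_k=F(x_k)-F(x^*)$. By Lemma 2.1(a), the curvature of $f$ along the segment from $x^*$ to $x_k$ is at least $a/2$. In particular, $\mathcal E_k\ge\frac a4\|e_k\|^2$.

(a) Lemma 2.1 gives $\rho h\le t_k\le\gamma_k\le2\kappa$. In (2.1), compare $p_k$ with $x_k-\zeta e_k$, where $\zeta=a\gamma_k/2\le1$. This yields
$$-D_k\le\zeta\Big(-\nabla f(x_k)^\top e_k+\frac a4\|e_k\|^2+\mu\|x^*\|_1-\mu\|x_k\|_1\Big)\le-\zeta\mathcal E_k.$$
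Together with (2.3), it gives
$$\mathcal E_{k+1}\le\Big(\frac2{at_k}+t_k\Big)\theta_kD_k\le\frac{4\kappa}{\rho h}\,\theta_kD_k.$$
By (2.2), $(1+s)\mathcal E_{k+1}\le\max_{0\le j\le\tilde m}\mathcal E_{k-j}$ with $s=\delta\rho h/(4\kappa)$. Thus $T\le2(\tilde m+1)/\log(1+s)\le4(\tilde m+1)/s$.

(b) Now $\gamma_k\le1+o(1)$. By (2.3), eventually $\theta_k=1$, and so the iterates vanish outside $E$. Put
$$G_k=-u_k/\gamma_k,\qquad w_k=G_k+\nabla f(x_{k+1})-\nabla f(x_k).$$
By (2.4) and the monotonicity of the subdifferential,
$$\|G_{k+1}\|^2\le w_k^\top G_{k+1},\qquad\tfrac a2\|e_{k+1}\|^2\le w_k^\top e_{k+1}.$$
The second inequality gives $\|e_{k+1}\|=O(\|G_k\|)$. The first gives
$$\|G_{k+1}\|\le\|w_{k,E}\|=\|(I-\gamma_kH)G_{k,E}\|+o(\|G_k\|).$$
Arguing as in (3.4), and using $s\ge1+\log s$, we find
$$\log\frac{\|G_{k+1}\|^2}{\|G_k\|^2}\le-h\frac{\lambda_{k+1}}{\lambda_k}+o(1)\le-h-h\log\frac{\lambda_{k+1}}{\lambda_k}+o(1).$$
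The logarithms telescope, so $\|G_k\|^2\le e^{-hk+o(k)}$. ∎

## 4. Some extensions

We first show that mild damping leaves the sharp factor of the BB method unchanged. The endpoint product in the proof, and its estimate for $z\ge1$, are due to Yang and Yuan [18, 19].

**Theorem 4.1.** *Let $q_*=(\kappa-1)/(\kappa+1)$, and suppose that*
$$(1-h)(1-h/\kappa)^\kappa\le q_*^{\kappa+1}.\tag{4.1}$$
*If Assumption 1 holds, $x^*$ is nondegenerate and eventually $\theta_k=1$, then $\limsup\|e_k\|^{1/k}\le q_*$. This bound is attained.*

*Proof.* Assume $T>0$, take $\nu>1/T$, and apply Lemma 3.1. Let $\underline\lambda\le\overline\lambda$ be the extreme eigenvalues present in the sequence $(g_k)$, with eigenprojections $\underline\Pi$ and $\overline\Pi$. Put $K=\overline\lambda/\underline\lambda\le\kappa$. The product
$$\|\underline\Pi g_k\|^{K/(K+1)}\,\|\overline\Pi g_k\|^{1/(K+1)}$$
is positive for all sufficiently negative $k$ and is at most $\|g_k\|$. Step $k$ multiplies it by
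$$\psi_K(z)=(1-z/K)^{K/(K+1)}|1-z|^{1/(K+1)},\qquad z=t_k\overline\lambda\in[h,K].$$

For $z\ge1$, the weighted arithmetic–geometric mean inequality gives $\psi_K(z)\le(K-1)/(K+1)\le q_*$. For $z\le1$, we have $\psi_K(z)\le\psi_K(h)\le\psi_\kappa(h)\le q_*$, since both the larger base and its weight increase with $K$. Hence $\|g_{-m}\|$ is at least a positive multiple of $q_*^{-m}$, and (3.2) gives $e^{-\nu}\le q_*$. Let $\nu\downarrow1/T$.

Condition (4.1) implies $h>2/(\kappa+1)$, so the second run in Lemma 5.2 below attains the bound. ∎

**Remark 1.** The left side of (4.1) is at most $(1-h)e^{-h}$, and the right side increases to $e^{-2}$ as $\kappa\to\infty$. Thus (4.1) holds for $h\ge0.7216$ and all large $\kappa$. For $h=0.8$, the value used for the comparisons in [17], it holds whenever $\kappa\ge6$.

The peak $\kappa^{3/2}$ is caused by the delay in the BB coefficient, as the following comparison shows.

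**Proposition 4.2.** *On a strictly convex quadratic with condition number $\kappa$, the gradient method with the damped Cauchy step $t_k=h/R(g_k)$ has cost $T\le1/h+\kappa/2$.*

*Proof.* The proof of Lemma 3.1 gives a sequence satisfying (3.2), now with $t_k=h/R_k$. By (3.4), $N_{k+1}\le(1-2h+ht_k)N_k$. Summing logarithms gives $2hm\le2\nu m+h\kappa\nu m+O(1)$ for every $\nu>1/T$. ∎

## 5. Worst-case examples

This section shows that Theorems 3.3 and 3.4 are sharp in the ranges stated in Section 1.3. We describe a class of test problems, and then treat the nondegenerate and degenerate cases in turn.

### 5.1. The test problems

Let $M$ be symmetric positive definite, let $\mathcal K=\mathbb R^2\times\mathbb R_+^{n-2}$, and let $e_0\in\mathcal K$. Consider the positively homogeneous iteration
$$e_{k+1}=P_{\mathcal K}(e_k-\gamma_kMe_k),\qquad\gamma_k=\frac h{\lambda_k},\qquad\lambda_{k+1}=\frac{u_k^\top Mu_k}{\|u_k\|^2},\tag{5.1}$$
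where $P_{\mathcal K}$ is the projection onto $\mathcal K$ and $u_k=e_{k+1}-e_k$. The safeguard interval is taken to contain $\lambda_0$ and the spectrum of $M$.

**Lemma 5.1.** *Suppose that an infinite orbit of (5.1) satisfies*
$$\gamma_k\lambda_{k+1}\le1\quad\text{for all }k.\tag{5.2}$$
*Then a positive multiple of it is the error sequence of a convergent run of NBBL1 on an $\ell_1$-regularized least squares problem with $H=M$. This run is monotone and never backtracks. Its limit is nondegenerate if $n=2$.*

*Proof.* The projection inequality gives $(Me_k)^\top u_k\le-\|u_k\|^2/\gamma_k$. By (5.2),
$$\tfrac12e_{k+1}^\top Me_{k+1}-\tfrac12e_k^\top Me_k\le\tfrac12(Me_k)^\top u_k\le-\frac{\|u_k\|^2}{2\gamma_k}.\tag{5.3}$$
Hence the orbit is bounded and $u_k\to0$. Every cluster point minimizes $e^\top Me$ on $\mathcal K$, so $e_k\to0$. By scaling, we may assume that the whole orbit is as small as we wish.

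Take $\mu=1$, $x^*=(1,1,0,\dots,0)$ and
$$f(x)=\tfrac12(x-x^*)^\top M(x-x^*)-\sum_ix^i.$$
Up to a constant, this is a least squares loss with $A=M^{1/2}$, and $E$ contains every index. For small $e_k$, (2.1) reads $p_k=x^*+P_{\mathcal K}(e_k-\gamma_kMe_k)$. For small $e\in\mathcal K$ we have $F(x^*+e)-F(x^*)=\frac12e^\top Me$, and $D_k=-(Me_k)^\top u_k$. Thus (5.3) implies (2.2) with $\theta=1$. ∎

### 5.2. Nondegenerate least squares

In this subsection $n=2$, $M=\operatorname{diag}(a,1)$ and $a=1/\kappa$. For $h=1$, the second run in the next lemma is the known balanced orbit [10].

**Lemma 5.2.** *$\mathcal T_{\rm nd}(h,\kappa)\ge(\kappa+1/h)/9$.*

*Proof.* If $h\le2/(\kappa+1)$, start at an eigenvector and let $\lambda_0$ be its eigenvalue. The error contracts by $1-h$ at every step, so $T\ge1/(3h)$, while $\kappa\le2/h$.

Otherwise $\lambda_0=h(1+a)/2$ lies in $(a,1)$. Choose $e_0$ with $R(Me_0)=\lambda_0$. Then $\gamma_k=2/(1+a)$ for all $k$, because the two components are multiplied by $\pm(\kappa-1)/(\kappa+1)$. Hence $T\ge\kappa/4$, while $1/h\le\kappa$.

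In both cases $\gamma_k\lambda_{k+1}=h$, so Lemma 5.1 applies. ∎

Slower runs come from a scalar recursion. They alternate between about $Z^3$ very short steps and a few steps of total length about $Z$.

**Lemma 5.3.** *There are absolute constants $Z_0$ and $C$ with the following property. If $Z\ge Z_0$, $0\le\alpha\le2Z^{-3}$ and $0\le\beta\le2/Z$, then the recursion*
$$z_{k+2}=z_{k+1}\Gamma(z_k),\qquad\Gamma(z)=\Big(\frac{1+\alpha+\beta z}{1-z}\Big)^2,\tag{5.4}$$
*has a solution with $z_0<z_1$, with all $z_k\in(0,CZ]\setminus\{1\}$, and with*
$$\limsup_{k\to\infty}\frac1k\sum_{j<k}z_j\le CZ^{-2}.$$

*Proof.* All implied constants in this proof are absolute. On $(0,1)$ the function $\Gamma$ is increasing, and for large $Z$,
$$e^{2z}\le(1-z)^{-2}\le\Gamma(z)\le2(1-z)^{-2}.$$

*(a) Slow passage.* Suppose that $0<z_k<z_{k+1}<1$. The sequence increases until the *exit index* $l$, the first index after $k$ with $z_l\ge1$. Since $\Gamma(z)\ge e^{2z}$, at most $2+1/s\le3/s$ of the terms $z_k,\dots,z_{l-1}$ lie in an interval $[s,2s)$ with $s\le1$. Summing over $s=2^iz_k$ gives the first bound below, and summing the logarithms in (5.4) gives the second:
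$$l-k\le6/z_k,\qquad\sum_{j=k}^{l-1}z_j\le2+\log(1/z_k).\tag{5.5}$$

Suppose also that $z_{k+1}\le s$, where $Z^{-3}\le s\le\frac14$. For $z\le2s$ we have $\log\Gamma(z)\le2\alpha+2\beta z+4z\le16s$. By induction,
$$z_j\le2s\qquad\text{for }k\le j\le k+1/(32s).\tag{5.6}$$

*(b) Burst.* Suppose that
$$0<z_{l-3}<z_{l-2}<z_{l-1}<z_l=1-Y^{-1/2},$$
where $Y\le Z$ and $Y$ exceeds a large absolute constant. From $0.9\le z_l\le4z_{l-2}(1-z_{l-2})^{-4}$ we get $z_{l-2}>0.1$. Hence $0.1<z_{l-1}\le0.81$ and $1.1\le z_{l+1}\le56$. Since $\beta Y\le2$, (5.4) gives in turn
$$z_{l+2}\asymp Y,\qquad z_{l+3}\asymp Y,\qquad z_{l+4}\asymp Y^{-1},\qquad z_{l+5}\asymp Y^{-3},$$
and $1<z_{l+6}/z_{l+5}<3$. Thus there are absolute constants $0<c_1\le1$ and $C_1\ge2$ such that, for $k=l+5$,
$$c_1Y^{-3}\le z_k<z_{k+1}\le C_1Y^{-3}.\tag{5.7}$$

*(c) Repetition.* Fix $\Lambda$ with $\Lambda^3\ge192C_1/c_1$, and then take $Z_0$ large. Consider the solutions with $z_0=\sigma^{-3}$ and $z_1=2\sigma^{-3}$, where $\sigma\in[Z/\Lambda,Z]$.

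Call a compact parameter interval $J$ *good at $k$* if $z_0,\dots,z_{k+1}$ are defined and continuous on $J$, and (5.7) holds on $J$ for a continuous function $Y$ mapping $J$ onto $[Z/\Lambda,Z]$. The whole parameter interval is good at $0$.

Let $J$ be good at $k$, and let $l$ be the least exit index over all parameters in $J$. Then $z_k<\dots<z_{l-1}<1$ throughout $J$, so $z_l$ is defined and continuous on $J$. Apply (5.6) with $s=C_1\Lambda^3Z^{-3}$, and apply (5.5) at a parameter with $Y=Z/\Lambda$. This gives
$$\frac{Z^3}{32C_1\Lambda^3}\le l-k\le\frac{6Z^3}{c_1\Lambda^3}\le\frac{Z^3}{32C_1}.$$

At a parameter with $Y=Z$, (5.6) now gives $z_l\le2C_1Z^{-3}$. At some other parameter $z_l\ge1$. Therefore $z_l$ maps a compact subinterval $J'\subset J$ onto
$$[\,1-(Z/\Lambda)^{-1/2},\ 1-Z^{-1/2}\,].$$
By (b), $J'$ is good at $l+5$, with the function $(1-z_l)^{-2}$ in place of $Y$.

Repeating this step produces nested compact intervals. Choose $\sigma$ in their intersection. The corresponding solution splits into blocks of length $\asymp Z^3$. By (5.5) and (b), the sum over each block is $O(Z)$. ∎

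**Theorem 5.4.** *For all $h\in(0,1]$ and $\kappa\ge2$,*
$$\mathcal T_{\rm nd}(h,\kappa)\asymp\frac1h+\min\{h^2\kappa^3,\ \kappa h^{-2/3}\},$$
*with constants depending only on $\rho$.*

*Proof.* The upper bound is Theorem 3.3. Put $Z=\min\{h\kappa,h^{-1/3}\}$, so that the minimum in the statement equals $\kappa Z^2$. By Lemma 5.2, it suffices to construct a run whose cost is at least a constant multiple of $\kappa Z^2$, for all $Z$ above an absolute constant.

Let $\epsilon=a/h$. Then $\epsilon\le1/Z$ and $h\le Z^{-3}$. Write $e_k=(\xi_k,\eta_k)$ and $y_{k+1}=h(a\xi_k/\eta_k)^2$. Then (5.1) becomes
$$\gamma_k=\frac{y_k+h}{1+\epsilon y_k},\qquad y_{k+2}=y_{k+1}\Big(\frac{1-a\gamma_k}{1-\gamma_k}\Big)^2.$$
Here $y_0>0$ parametrizes $\lambda_0\in(a,1)$, and any $y_1>0$ can be obtained by the choice of $e_0$. The substitution $z_k=(1-\epsilon)y_k/(1-h)$ gives exactly (5.4), with
$$\alpha=\frac{h(1-a)}{1-h}\le2Z^{-3},\qquad\beta=\frac{\epsilon(1-h)}{1-\epsilon}\le\frac2Z.$$

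Take the solution from Lemma 5.3. As functions of $y$, the stepsize $\gamma$ increases and $\gamma/y$ decreases. Also $z_0<z_1$, and $z_k/z_{k+1}\le(1-z_{k-1})^2$ for $k\ge1$. Hence, for large $Z$,
$$\gamma_k\lambda_{k+1}=h\frac{\gamma_k}{\gamma_{k+1}}\le h\max\Big\{1,\frac{z_k}{z_{k+1}}\Big\}\le hC^2Z^2\le1.$$
So Lemma 5.1 applies.

Finally, $\gamma_k\le2z_k+Z^{-3}$ and $a\gamma_k\le h\le\frac12$. Therefore
$$|\xi_k|\ge|\xi_0|\exp\Big(-2a\sum_{j<k}\gamma_j\Big),$$
and $1/T\le2a(2C+1)Z^{-2}$. ∎

### 5.3. Degenerate least squares

At a degenerate minimizer, the projection can turn a step of low curvature into one of high curvature. We construct an orbit in which one step of bounded length is followed by about $1/h$ short steps. After these, the error is a slightly smaller mirror image of the initial error.

**Lemma 5.5.** *There are absolute constants $h_1,c_2,C_*>0$ such that, if $h\le h_1$ and $h\kappa\ge C_*$, then some run with $n=6$ satisfies Assumption 1 and has $T\ge c_2\kappa/h$.*

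*Proof.* *(a) The problem.* Index the coordinates of $y\in\mathbb R^5$ by $0,\dots,4$, and put
$$v=(1,1,1,-1,-1),\qquad c=(0,9,21,9,21),\qquad Jy=(-y^0,y^3,y^4,y^1,y^2).$$
Let $\varepsilon=12/\kappa$ and $\bar v=(0,v)$. For $\sigma$ near $\sigma_*=1/100$, define
$$M=\varepsilon K+\bar v\bar v^\top,\qquad K=\begin{pmatrix}1&\sigma c^\top\\\sigma c&I\end{pmatrix}.$$
Since $\sigma\|c\|<\frac12$, the spectrum of $M$ lies in $[\varepsilon/2,6]=[6/\kappa,6]$ for large $\kappa$. Since $Jv=-v$ and $Jc=c$, the isometry $\bar J=\operatorname{diag}(1,J)$ commutes with $M$. It also preserves $\mathcal K$, so it is a symmetry of (5.1).

Write $e=\xi\,(1,\varepsilon\sigma y)$ with $\xi>0$, and put $r=v^\top y$ and $\pi=1+\varepsilon\sigma^2c^\top y$. A step of length $\gamma$ in (5.1) is
$$\hat y=P\big(y-\gamma(c+rv+\varepsilon y)\big),\qquad\xi^+=(1-\gamma\varepsilon\pi)\xi,\qquad y^+=\frac{\hat y}{1-\gamma\varepsilon\pi},\tag{5.8}$$
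where $P$ is the projection onto $\mathbb R\times\mathbb R_+^4$. The displacement $e^+-e$ is a multiple of $w=(\pi,\ \sigma(y-\hat y)/\gamma)$. Hence
$$\lambda^+=\frac{\varepsilon\,w^\top Kw+(\bar v^\top w)^2}{\|w\|^2}.\tag{5.9}$$

*(b) The closing equations.* Given parameters $\mathbf p=(r_0,W,Y,\gamma_0,\sigma)$, start from
$$y_0=(r_0+W+Y,\,0,\,0,\,W,\,Y),\qquad\lambda_0=h/\gamma_0.$$
Let $N=\lceil\vartheta/h\rceil$, where the absolute constant $\vartheta$ is fixed in (d). Perform (5.8)–(5.9), but replace $P$ by the linear map that keeps the following coordinates and sets the others to zero:

- coordinates $0,3$ in step $0$;
- coordinates $0,1,2,3$ in steps $1,\dots,N$;
- coordinates $0,1,2$ in step $N+1$.

Before step $N+1$, record the value $y_{N+1}^3$ and replace it by zero. With $w$ taken from step $N+1$, define
$$\Phi(\mathbf p)=\begin{pmatrix}y^3_{N+1}\\ v^\top y_{N+2}+r_0\\ y^1_{N+2}-W\\ y^2_{N+2}-Y\\ \bar v^\top w-\sqrt{\lambda_0\|w\|^2-\varepsilon w^\top Kw}\end{pmatrix}.$$
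The first entry is the recorded value. The radicand is positive when $\varepsilon/h$ is small and $\gamma_0$ is bounded. At a zero of $\Phi$ the replacement changes nothing, and
$$y_{N+2}=Jy_0,\qquad\lambda_{N+2}=\lambda_0.\tag{5.10}$$

*(c) The limiting equations.* All limits below are taken as $h\to0$ and $\varepsilon/h\to0$. Step $0$ leads in the limit to
$$y(0)=\big(r_0+W+Y-\gamma_0r_0,\ 0,\ 0,\ W+\gamma_0(r_0-9),\ 0\big).$$
From this point, follow the flow
$$\dot y=-G(y),\qquad G(y)=(r,\ 9+r,\ 21+r,\ 9-r,\ 0).$$
Along it, $\dot r=-(4r+21)$. Consider the following five equations in the unknowns $(r_0,W,Y,\gamma_0,\tau)$:
$$y^3(\tau)=0,\quad r(\tau)+r_0=0,\quad y^1(\tau)-W=0,\quad y^2(\tau)-Y=0,\quad3r(\tau)+30=0.\tag{5.11}$$

The second and fifth equations give $r_0=10=-r(\tau)$. Put $B=-r(0)$ and $U=-\int_0^\tau r$. Then
$$B=11\gamma_0-Y-10,\qquad4U=B-10+21\tau,\qquad4B-21=19e^{4\tau}.$$
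The other three equations read
$$W=U-9\tau,\qquad Y=U-21\tau,\qquad W+\gamma_0=U+9\tau.$$
The five linear relations give
$$\gamma_0=18\tau,\quad U=48\tau-4,\quad W=39\tau-4,\quad Y=27\tau-4,\quad B=171\tau-6.$$
What remains is
$$\varphi(\tau):=19e^{4\tau}-684\tau+45=0.$$

The function $\varphi$ is convex, and $\varphi(\frac12)<0<\varphi(1)$. So it has a root $\tau_*\in(\frac12,1)$ with $\varphi'(\tau_*)>0$, and this root solves (5.11).

The Jacobian of (5.11) is nonsingular at this solution. Indeed, a null vector satisfies $dr_0=0$ and $d(r(\tau))=0$. The same elimination, applied to the differentials, gives $\varphi'(\tau_*)\,d\tau=0$. Hence $d\tau=dW=dY=d\gamma_0=0$.

Let $\mathbf p_*$ consist of these values of $(r_0,W,Y,\gamma_0)$ together with $\sigma_*$.

*(d) Passage to the discrete orbit.* Put
$$\mathcal R(y,\sigma)=\frac{\sigma^2(4r+21)^2}{1+\sigma^2\|G(y)\|^2},\qquad\vartheta=\int_0^{\tau_*}\mathcal R(y(s),\sigma_*)\,ds,$$
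where the integral is along the trajectory of $\mathbf p_*$. On this trajectory $r\le-10$. Hence it has a compact neighborhood on which $\mathcal R$ and $\partial_\sigma\mathcal R$ are bounded below by a positive constant, for $\sigma$ near $\sigma_*$.

For $\mathbf p$ near $\mathbf p_*$, the equation $\int_0^\tau\mathcal R(y(s),\sigma)\,ds=\vartheta$ defines a smooth function $\tau(\mathbf p)$ with $\partial_\sigma\tau<0$. Thus $\tau$ can replace $\sigma$ as a local coordinate.

At $\mathbf p_*$, step $0$ has $\bar v^\top w\to\sigma_*(10+B)/\gamma_0>0$. So $\lambda_1$ is bounded away from zero for $\mathbf p$ near $\mathbf p_*$. For $1\le k\le N$, as long as $y_k$ stays in the compact neighborhood, (5.8) and (5.9) give
$$\lambda_{k+1}=\mathcal R(y_k,\sigma)+O(\varepsilon),\qquad y_{k+1}=y_k-\gamma_k\big(G(y_k)+O(\varepsilon)\big).$$
Hence $\gamma_k=O(h)$ for $1\le k\le N+1$, and
$$y_{k+1}=y_k-h\,\frac{G(y_k)}{\mathcal R(y_k,\sigma)}+O(h^2),\qquad2\le k\le N.$$

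This is Euler's method, with local error $O(h^2)$, for the smooth vector field $-G/\mathcal R$ over a time $\vartheta+O(h)$. That field is a time change of $-G$. By the discrete Gronwall inequality, the iterates stay in the neighborhood and follow the trajectory within $O(h)$. Moreover,
$$y_{N+1}=y(\tau(\mathbf p))+O(h),\qquad\sum_{k=1}^{N+1}\gamma_k=\tau(\mathbf p)+O(h).$$
In step $N+1$, we have $\bar v^\top w\to\sigma(3r(\tau)+30)$, and the square root in $\Phi$ is $O(\sqrt h)$.

All these estimates are uniform on a small closed ball around $\mathbf p_*$. On this ball $\Phi$ is therefore continuous and converges uniformly to the left side of (5.11), with its last entry multiplied by $\sigma$. The limit map has a nonsingular zero at $\mathbf p_*$. By the stability of the Brouwer degree, $\Phi$ has a zero for all small $h$ and $\varepsilon/h$, and these zeros can be chosen to tend to $\mathbf p_*$.

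*(e) The prescribed maps agree with $P$.* Take such a zero. In step $0$, the unprojected coordinates $1,\dots,4$ tend to
$$-19\gamma_0<0,\qquad-31\gamma_0<0,\qquad W+\gamma_0>0,\qquad Y-11\gamma_0<0,$$
as prescribed.

In steps $1,\dots,N+1$ we have $r<0$, so entries $3$ and $4$ of $c+rv+\varepsilon y$ are positive. Thus $P$ keeps coordinate $4$ at zero. Coordinate $3$ is positive for $1\le k\le N$, since otherwise $y^3_{N+1}$ would be negative. It equals zero at $k=N+1$, and $P$ keeps it at zero in the last step.

The limiting coordinates $y^1(s)$ and $y^2(s)$ are concave because $\dot r>0$. They vanish at $0$ and are positive at $\tau_*$, so they are positive on $(0,\tau_*]$. Since $B>79$, entries $1$ and $2$ of $c+rv+\varepsilon y$ are negative on a fixed initial time interval. There the discrete coordinates $1$ and $2$ become and remain positive. Afterwards they are positive by uniform convergence. Hence the constructed steps are steps of (5.1).

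*(f) Acceptance and rate.* For $1\le k\le N+1$ we have $\gamma_k\lambda_{k+1}=O(h)$. At $\mathbf p_*$ we have $(10+B)/\gamma_0<10$ and $\gamma_0<18$. So (5.9) gives
$$\gamma_0\lambda_1\le18\cdot100\,\sigma_*^2+o(1)=0.18+o(1).$$

By (5.10), $e_{N+2}=q\bar Je_0$ and $\lambda_{N+2}=\lambda_0$, where $q=\prod_{k=0}^{N+1}(1-\gamma_k\varepsilon\pi_k)$ satisfies
$$0<\log(1/q)=\varepsilon\,(19\tau_*+o(1))\le20\varepsilon.$$
By homogeneity and symmetry, $e_{k+N+2}=q\bar Je_k$ for all $k$. Thus (5.2) holds along the whole orbit, and Lemma 5.1 gives a run with
$$T=\frac{N+2}{\log(1/q)}\ge\frac{\vartheta}{240}\cdot\frac\kappa h.\qquad∎$$

**Theorem 5.6.** *With constants depending only on $\rho$, $\delta$ and $\tilde m$,*
$$\mathcal T(h,\kappa)\asymp\frac1h\quad\text{if }h\kappa\le1,\qquad\quad\mathcal T(h,\kappa)\asymp\frac\kappa h\quad\text{if }h\kappa\ge C_*.$$

*Proof.* The upper bounds are Theorem 3.4. Lemma 5.2 gives the lower bound when $h\kappa\le1$, and also when $h>h_1$. Lemma 5.5 gives it in the remaining case. ∎

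## 6. Conclusions

We have determined the order of the worst-case asymptotic cost of NBBL1 at nondegenerate minimizers for every $h$ and $\kappa$. Mild damping with full steps keeps the sharp factor of the BB method. Stronger damping costs a factor $h^{-2/3}$, until the cost peaks at $\kappa^{3/2}$. Further damping brings the cost back to order $\kappa$ at $h=1/\kappa$. At degenerate minimizers the support can change forever, and for $h\ge C_*/\kappa$ the full factor $1/h$ can be lost.

The slow runs use specially chosen data, and we make no claim about typical starting points. We have not optimized the constants, and we have not located the transition of $\mathcal T$ from order $\kappa$ to order $\kappa^2$ inside the window $1<h\kappa<C_*$. The second BB coefficient, which also involves gradient entries outside $E$, is not covered.
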